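\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\spn}{\operatorname{span}}

\title{\bf The maximin efficiency of transformed-score estimators for the beta distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scores of two power-transformed beta models form a linear system whose solution is a closed-form estimator of the shape parameters. We ask which pair of transformations guarantees the highest asymptotic efficiency over the whole parameter space, and show that the best guarantee is exactly one half. This holds for either shape parameter and for the mean, and the optimum is attained by the estimator of Tamae, Irie and Kubokawa. The bound applies to every pair of unbiased estimating equations that are linear in the parameters with square-integrable coefficients. Likelihood-guided selection within the family of Vila, Saulo, Quintino and Ramos does not escape it. A third transformation does: we give an elementary, always positive estimator whose efficiency exceeds $8/9$ for every parameter value and every smooth function of the parameters. Finally, we prove that the smallest worst-case loss with $m$ transformations decays exponentially in $m$, and no faster.
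\end{abstract}

\section{Introduction}
\noindent
A closed-form estimator is usually adopted before anything is known about the parameter. Its cost relative to maximum likelihood (ML) should therefore be measured over the whole parameter space. The classical criterion for this purpose is maximin efficiency \citep{Gastwirth1966}.

For the gamma distribution, \citet{YeChen2017} obtained explicit estimators from the score of a power-transformed model. For the beta distribution, \citet{Tamae2020} introduced a score-adjusted moment estimator, which \citet{Papadatos2024} derived from a Stein identity, and \citet{ChenXiao2025} obtained another estimator from generalized beta scores. \citet{Vila2025} placed these procedures in one class, indexed by a pair $(g_1,g_2)$ of monotone transformations. They also proposed a family of pairs indexed by a scalar $r$, with $r$ selected by the likelihood.

The available evidence suggests that little is lost by using such estimators. Chen and Xiao find asymptotic variances almost indistinguishable from the Cram\'er--Rao bound for $\beta\in\{0.5,1,3\}$, and the simulations of Vila et al., with $\alpha,\beta\in\{0.5,1,2\}$, point the same way. The strongest global comparison known to us is due to \citet{OT2026}. They prove that the estimator of Tamae et al.\ has smaller componentwise variances than the moment estimator at every parameter value. We know of no corresponding global comparison with ML, and of no result that optimizes a global criterion over the transformations.

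The same choice arises in Stein's method of moments and in generalized score matching. \citet{Ebner2025} identify the optimal test functions at a given parameter value and reach full efficiency by plugging in a pilot estimate. Like the one-step estimator of Vila et al., this requires special functions. \citet{KumeWalker2026} compare a data-driven transformation with a combination of several fixed ones, and \citet{NagaiYano2026} characterize when score matching is efficient. Score-based methods are also known to be insensitive to the relative mass of well-separated regions \citep{Wenliang2020,Koehler2023}. That effect underlies one half of our main proof.

In this paper, we determine how much efficiency a fixed choice of transformations can guarantee. Let $e_m$ be the best guarantee available from $m$ transformations. We
\begin{enumerate}[(i)]
\item prove that $e_2=1/2$, even if only $\alpha$, only $\beta$, or only the mean is of interest, and that the pair of Tamae et al.\ is maximin;
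\item show that, for small shape parameters, the Chen--Xiao estimator and the likelihood-selected estimator both double the asymptotic variance of the fitted mean;
\item construct an elementary estimator from three transformations whose efficiency always exceeds $8/9$;
\item prove that $-\log(1-e_m)$ has exact order $m$.
\end{enumerate}

Section \ref{sec:beta} bounds the Fisher information of the beta model. Section \ref{sec:scores} describes transformed scores and defines their efficiency. Section \ref{sec:two} proves (i) and (ii), Section \ref{sec:new} proves (iii), and Section \ref{sec:m} proves (iv). Section \ref{sec:num} gives numerical values and Section \ref{sec:concl} concludes. Three auxiliary lemmas are in the Appendix.

\section{The beta distribution and its Fisher information}\label{sec:beta}
\noindent
Let $X\sim\mathrm{Beta}(\bt)$, with $\bt=(\alpha,\beta)^\top\in(0,\infty)^2$, and write
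\[
\nu=\alpha+\beta,\quad \mu=\frac{\alpha}{\nu},\quad \bar\mu=\frac{\beta}{\nu},\quad
\sigma^2=\mathrm{Var}(X)=\frac{\mu\bar\mu}{\nu+1},\quad \xi=\frac{X-\mu}{\sigma}.
\]
Norms and inner products are those of $L^2(\mathrm{Beta}(\bt))$, and $\psi$ is the digamma function. Limits and $O(\cdot)$ terms as $\nu\to0$ are uniform in $\mu\in(0,1)$.

Let $L_1$ and $L_2$ be the centered versions of $\log X$ and $\log(1-X)$. The score space $\Sc$ consists of the variables
\[
S_{a,b}=a\alpha L_1+b\beta L_2,\quad a,b\in\mathbb R,
\]
and $P$ denotes the orthogonal projection onto it. Let $\tau(\bt)$ be a smooth function with nonzero gradient. A centered $\Psi\in L^2$ is an \emph{influence function} for $\tau$ if
\begin{equation}\label{eq:if}
\langle\Psi,S_{a,b}\rangle=a\alpha\,\frac{\partial\tau}{\partial\alpha}+b\beta\,\frac{\partial\tau}{\partial\beta}\quad\text{for all }a,b.
\end{equation}
All such $\Psi$ have the same projection $\Psi^*_\tau=P\Psi$, and $\|\Psi^*_\tau\|^2$ is the asymptotic variance of the ML estimator of $\tau$. For example, $X-\mu$ is an influence function for $\mu$, so $\Psi^*_\mu=\sigma P\xi$.

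It is convenient to replace $(a,b)$ by
\[
t=\bar\mu a+\mu b,\qquad d=\sqrt{\mu\bar\mu}\,(a-b).
\]
For $\tau=\mu$, the right side of \eqref{eq:if} is $\mu\bar\mu(a-b)$. Hence
\begin{equation}\label{eq:xi}
\langle\xi,S_{a,b}\rangle=\sqrt{\nu+1}\;d.
\end{equation}

\begin{lemma}\label{lem:info}
Let $u(y)=y^2\psi'(y)-y$. Then
\begin{equation}\label{eq:info}
u(\nu)(t^2+2d^2)\leqslant\|S_{a,b}\|^2\leqslant t^2+(\nu+2)d^2.
\end{equation}
Moreover, $\|P\xi\|^2\to1/2$ as $\nu\to0$, and $\|\sqrt{\bar\mu}\,\Psi^*_{\log\alpha}-P\xi\|\to0$ as $(\nu,\bar\mu)\to(0,0)$.
\end{lemma}

\begin{proof}
We have $\|S_{a,b}\|^2=a^2\alpha^2\psi'(\alpha)+b^2\beta^2\psi'(\beta)-(a\alpha+b\beta)^2\psi'(\nu)$. The identities $\mu a^2+\bar\mu b^2-(\mu a+\bar\mu b)^2=d^2$ and $\bar\mu a^2+\mu b^2=t^2+d^2$ turn this into
\[
\|S_{a,b}\|^2=\nu d^2+u(\nu)(t^2+2d^2)+a^2[u(\alpha)-u(\nu)]+b^2[u(\beta)-u(\nu)].
\]
By Lemma \ref{lem:u}, $u$ is decreasing and convex with $u(0^+)=1$. Therefore
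\[
0\leqslant u(\alpha)-u(\nu)\leqslant\bar\mu[1-u(\nu)],\qquad 0\leqslant u(\beta)-u(\nu)\leqslant\mu[1-u(\nu)],
\]
and \eqref{eq:info} follows. By \eqref{eq:xi} and \eqref{eq:info},
$\|P\xi\|^2=\max(\nu+1)d^2/\|S_{a,b}\|^2\to1/2$. Finally, $\sqrt{\bar\mu}\,a=\sqrt{\bar\mu}\,t+\sqrt\mu\,d$. So the element $\sqrt{\bar\mu}\,\Psi^*_{\log\alpha}-P\xi$ of $\Sc$ has inner product
$\sqrt{\bar\mu}\,t+(\sqrt\mu-\sqrt{\nu+1})d$ with $S_{a,b}$, and this is $o(\|S_{a,b}\|)$ uniformly in $(a,b)$.
\end{proof}

\section{Transformed scores and their efficiency}\label{sec:scores}
\noindent
Put $z=\log\{x/(1-x)\}$. For a function $v$ of $x$, write $\dot v={\rm d}v/{\rm d}z=x(1-x)v'$. With respect to ${\rm d}z$, the beta density is $f(x)=x^\alpha(1-x)^\beta/B(\alpha,\beta)$, and the usual beta Stein operator is
\[
\A v=\frac1f\,\frac{{\rm d}(fv)}{{\rm d}z}=\dot v+(\alpha-\nu x)v.
\]
\citet{Vila2025} use the score in $p$ of the model for $[g^{-1}(X)]^{1/p}$. Set $y=g^{-1}(x)$ and $w(x)=g'(y)\,y\log y$. Since $w'=1+\log y+\{g''(y)/g'(y)\}\,y\log y$, their score, multiplied by $p$, equals
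\[
w'+\Big(\frac{\alpha-1}{x}-\frac{\beta-1}{1-x}\Big)w=\A v,\qquad v=\frac{w}{x(1-x)}.
\]
Thus $g$ contributes the equation $\sum_{i=1}^n\A v(X_i)=0$, which is linear in $\bt$. Conversely, every positive $C^1$ function $v=O(1+|z|)$ arises in this way, from $\log\log g^{-1}=\int_0^z{\rm d}z/v$.

Let $\HH$ be the space of locally absolutely continuous $v$ such that $\E[v^2+\dot v^2]<\infty$ for all $\bt$. This is implied by the moment condition in Theorem 5.1 of Vila et al. A collection of transformations matters only through the span $V\subset\HH$ of its functions $v$, and we allow $V$ to be any finite-dimensional subspace. By Lemma \ref{lem:affine}, this covers every unbiased estimating function $c_0(x)+\alpha c_1(x)+\beta c_2(x)$ with square-integrable coefficients.

\begin{example}\label{ex:T}
The estimator of \citet{Tamae2020} corresponds to $V_{\rm T}=\spn\{1,z\}$. Since $\A1=-\nu(x-\mu)$, the constant function gives the equation $\widehat\mu=\overline X$.
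\end{example}

\begin{example}\label{ex:r}
The family of \citet{Vila2025} corresponds to $V_r=\spn\{v_0,v_r\}$, $r>0$, where
\[
v_0(x)=-\frac{\log x}{1-x},\qquad v_r(x)=-\frac{(1-x^r)\log(1-x^r)}{r\,x^r(1-x)}.
\]
The case $r=1$ is the estimator of \citet{ChenXiao2025}.
\end{example}

Let $\E_+$, $\E_-$ and $\E_*$ denote expectation under the parameters $(\alpha+1,\beta)$, $(\alpha,\beta+1)$ and $(\alpha+1,\beta+1)$, respectively. We need four standard integrations by parts.

\begin{lemma}\label{lem:ibp}
For $v,h\in\HH$,
\begin{align}
\langle\A v,h\rangle&=-\E[v\dot h],\label{eq:adj}\\
\langle\A v,\A h\rangle&=\E[\dot v\dot h]+\frac{\alpha\beta}{\nu+1}\,\E_*[vh],\label{eq:norm}\\
\langle\A v,S_{a,b}\rangle&=\frac{\alpha\beta}{\nu}\big(b\,\E_+[v]-a\,\E_-[v]\big),\label{eq:sens}\\
\langle\A v,\mathbf 1_{\{X>1/2\}}\rangle&=-f(1/2)\,v(1/2).\label{eq:cut}
\end{align}
\end{lemma}

\begin{proof}
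If $F$ is locally absolutely continuous and $\E[|F|+|\dot F|]<\infty$, then $fF$ and its derivative $f\A F$ are integrable in $z$. Hence $fF\to0$ as $z\to\pm\infty$, and $\E[\A F]=0$. The choice $F=v$ gives \eqref{eq:cut}, and $F=vh$ gives \eqref{eq:adj}. For $F=(\alpha-\nu x)vh$ we have $(\A v)(\A h)=\dot v\dot h+\nu x(1-x)vh+\A F$, which gives \eqref{eq:norm}. Finally, \eqref{eq:sens} follows from \eqref{eq:adj} and $\dot S_{a,b}=a\alpha(1-x)-b\beta x$.
\end{proof}

We say that $V$ \emph{identifies} $\bt$ if $P(\A V)=\Sc$. By \eqref{eq:sens}, this means that the population version of the linear system has rank two. In that case we define
\[
\eff_\tau(V,\bt)=\max\left\{\frac{\|\Psi^*_\tau\|^2}{\|\Psi\|^2}:\ \Psi\in\A V\text{ is an influence function for }\tau\right\},
\]
and otherwise we set $\eff_\tau(V,\bt)=0$. If $V$ identifies $\bt$ and $\dim V=2$, there is exactly one such $\Psi$, and the closed-form estimator satisfies
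\[
\sqrt n\,\{\tau(\widehat{\bt})-\tau(\bt)\}=\frac1{\sqrt n}\sum_{i=1}^n\Psi(X_i)+o_p(1).
\]
So $\eff_\tau$ is its asymptotic efficiency relative to ML. If $\dim V>2$, then $\eff_\tau$ is the efficiency of the optimally weighted generalized method of moments \citep{Hansen1982}.

Let $\Pi$ be the orthogonal projection onto $\A V$. For an influence function $\Psi\in\A V$ we have $\|\Psi^*_\tau\|^2=\langle\Psi,\Pi\Psi^*_\tau\rangle$, so that
\begin{equation}\label{eq:cs}
\eff_\tau(V,\bt)\leqslant\|\Pi\Psi^*_\tau\|^2/\|\Psi^*_\tau\|^2.
\end{equation}
The efficiency in the least favorable direction is
\begin{equation}\label{eq:e}
e(V,\bt)\equiv\min_\tau\eff_\tau(V,\bt)=\min_{0\ne S\in\Sc}\frac{\|\Pi S\|^2}{\|S\|^2}.
\end{equation}
Indeed, one inequality follows from \eqref{eq:cs}. For the other, suppose the right side is $c>0$, and let $T$ be the restriction of $P\Pi$ to $\Sc$. Then $\Pi T^{-1}\Psi^*_\tau$ is an influence function of squared norm $\langle T^{-1}\Psi^*_\tau,\Psi^*_\tau\rangle\leqslant\|\Psi^*_\tau\|^2/c$.

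The maximin efficiency of $m\geqslant2$ transformations is
\[
e_m=\sup_{\dim V\leqslant m}\ \inf_{\bt\in(0,\infty)^2}e(V,\bt).
\]

\section{The maximin efficiency of two transformations}\label{sec:two}
\noindent
The argument depends on whether the equation $\widehat\mu=\overline X$ belongs to the system. We begin with the case in which it does not. Here the number of equations is irrelevant.

\begin{lemma}\label{lem:blind}
Let $V\subset\HH$ be finite-dimensional with $1\notin V$. Then $\|\Pi\xi\|^2=O(\nu)$ as $\nu\to0$, and
\[
\limsup_{\nu\to0}\eff_\mu(V,\bt)\leqslant\frac12,\qquad
\limsup_{(\nu,\bar\mu)\to(0,0)}\eff_\alpha(V,\bt)\leqslant\frac12.
\]
\end{lemma}

\begin{proof}
The subspaces $\{v\in V:\dot v=0\text{ a.e.\ on }|z|\leqslant z_0\}$ decrease as $z_0$ grows, and their intersection is $\{0\}$. One of them is therefore $\{0\}$. For that $z_0$ there is a constant $K$, independent of $\bt$, such that
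\[
v(1/2)^2\leqslant K\int_{-z_0}^{z_0}\dot v^2\dd z,\quad v\in V.
\]
Let $\nu\leqslant1$. Then $B(\alpha+1,\beta+1)\geqslant B(2,2)=1/6$, so
\begin{equation}\label{eq:fbound}
f\leqslant\frac1{B(\alpha,\beta)}=\frac{\nu\sigma^2}{B(\alpha+1,\beta+1)}\leqslant6\nu\sigma^2.
\end{equation}
Also $|\dot f/f|\leqslant1$, so $f\geqslant e^{-z_0}f(1/2)$ on $|z|\leqslant z_0$. By \eqref{eq:cut} and \eqref{eq:norm},
\[
\langle\A v,\mathbf 1_{\{X>1/2\}}\rangle^2\leqslant Ke^{z_0}f(1/2)\,\E[\dot v^2]\leqslant6Ke^{z_0}\nu\sigma^2\|\A v\|^2,\quad v\in V.
\]
Moreover, $\|X-\mathbf 1_{\{X>1/2\}}\|^2\leqslant\E[X(1-X)]=\nu\sigma^2$. Since $\A v$ is centered, the two bounds give $|\langle\A v,\xi\rangle|\leqslant(1+\sqrt{6Ke^{z_0}})\sqrt\nu\,\|\A v\|$. This proves the first claim.

Put $c=\|P\xi\|^2$, which tends to $1/2$ by Lemma \ref{lem:info}. Then
\[
\|\Pi P\xi\|\leqslant\|P\xi-c\,\xi\|+c\|\Pi\xi\|=\sqrt{c(1-c)}+o(1)\longrightarrow\tfrac12,
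\]
so $\limsup\|\Pi P\xi\|^2/\|P\xi\|^2\leqslant1/2$. The bound for $\mu$ now follows from \eqref{eq:cs}. So does the bound for $\alpha$, because $\eff_\alpha=\eff_{\log\alpha}$ and $\sqrt{\bar\mu}\,\Psi^*_{\log\alpha}-P\xi\to0$.
\end{proof}

\begin{theorem}\label{thm:main}
Every two-dimensional $V\subset\HH$ satisfies
\begin{itemize}
\item[(i)] $\displaystyle\limsup_{\nu\to0}\ \eff_\mu(V,\bt)\leqslant1/2$;
\item[(ii)] $\displaystyle\limsup_{\alpha\to0}\ \liminf_{\beta\to0}\ \eff_\alpha(V,\bt)\leqslant1/2$, and likewise with $\alpha$ and $\beta$ interchanged.
\end{itemize}
On the other hand,
\begin{itemize}
\item[(iii)] $\displaystyle e(V_{\rm T},\bt)\geqslant\min\Big\{\frac{\nu+1}{\nu+2},\frac{\nu+1}{2\nu+1}\Big\}>\frac12$ for every $\bt$.
\end{itemize}
Consequently $e_2=1/2$, and for each $\tau\in\{\alpha,\beta,\mu\}$,
\[
\max_{\dim V=2}\ \inf_{\bt}\ \eff_\tau(V,\bt)=\inf_{\bt}\ \eff_\tau(V_{\rm T},\bt)=\frac12.
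\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:blind}, in (i) and (ii) we may assume that $V=\spn\{1,v\}$ with $v$ nonconstant.

\medskip
{\bf Proof of (i)} If $V$ identifies $\bt$, the only influence function for $\mu$ in $\A V$ is $X-\mu$. Hence $\eff_\mu(V,\bt)\leqslant\|P\xi\|^2\to1/2$.

\medskip
{\bf Proof of (ii)} By the symmetry $x\mapsto1-x$, it suffices to treat $\alpha$. Put $M_\pm=\E_\pm[v]$. By \eqref{eq:sens}, $V$ identifies $\bt$ exactly when $M_+\ne M_-$. The influence function for $\log\alpha$ is then
\[
\frac{\nu}{\alpha\beta}\,\frac{\A(v-M_+)}{M_+-M_-}.
\]
By \eqref{eq:norm}, whether or not $M_+=M_-$,
\begin{equation}\label{eq:W}
\eff_\alpha(V,\bt)=\mu\bar\mu\,\|\Psi^*_{\log\alpha}\|^2\,W,\qquad
W=\frac{(M_+-M_-)^2}{\dfrac{\E[\dot v^2]}{\alpha\beta}+\dfrac{\E_*[(v-M_+)^2]}{\nu+1}}.
\end{equation}
By Lemma \ref{lem:info}, the factor in front of $W$ tends to $1/2$ as $(\nu,\bar\mu)\to(0,0)$. It remains to show that
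\begin{equation}\label{eq:claim}
\limsup_{\alpha\to0}\ \liminf_{\beta\to0}\ W\leqslant1.
\end{equation}

Choose $\beta_k\to0$ such that $\E_{(1,\beta_k)}[v]$ has a limit $M\in[-\infty,\infty]$, and fix $\alpha\leqslant1$. Since $1-x^\alpha\leqslant1-x$,
\[
\big|\beta B(\alpha+1,\beta)M_+-\E_{(1,\beta)}[v]\big|
\leqslant\beta\int_0^1|v|(1-x^\alpha)(1-x)^{\beta-1}\dd x\leqslant\beta\int_0^1|v|\dd x.
\]
As $\beta B(\alpha+1,\beta)\to1$, we get $M_+\to M$ along $\beta_k$. Note that $M$ does not depend on $\alpha$. By dominated convergence, $M_-\to\E_{(\alpha,1)}[v]$ and $\E_*[v]\to\E_{(\alpha+1,1)}[v]$, and both limits are finite.

Suppose first that $M$ is infinite. Then, along $\beta_k$,
\[
W\leqslant(\nu+1)\,\frac{(M_+-M_-)^2}{(M_+-\E_*[v])^2}\longrightarrow\alpha+1,
\]
which gives \eqref{eq:claim}.

Suppose next that $M$ is finite. Subtracting a constant from $v$, we may take $M=0$. Let $D_\alpha=\int\dot v^2x^\alpha\dd z$, so that $D_\alpha\geqslant D_1>0$. By monotone convergence and $\beta B(\alpha,\beta)\to1$, we have $\E[\dot v^2]/(\alpha\beta)\to D_\alpha/\alpha$. Hence, along $\beta_k$,
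\begin{equation}\label{eq:W2}
\limsup W\leqslant\alpha\,(\E_{(\alpha,1)}[v])^2/D_\alpha.
\end{equation}
The right side is zero if $D_\alpha=\infty$. Otherwise, note that
\[
\int(\mathbf 1_{\{z>0\}}-x^\alpha)^2x^{-\alpha}\dd z
\leqslant\int_{-\infty}^0e^{\alpha z}\dd z+\int_{1/2}^1\frac{1-x}{x^2}\dd x\leqslant\frac1\alpha+1.
\]
Since $x^\alpha$ is the $\mathrm{Beta}(\alpha,1)$ distribution function, Fubini's theorem and the Cauchy--Schwarz inequality give
\[
\big|\E_{(\alpha,1)}[v]-v(1/2)\big|=\Big|\int\dot v\,(\mathbf 1_{\{z>0\}}-x^\alpha)\dd z\Big|\leqslant\sqrt{D_\alpha(1+\alpha)/\alpha}.
\]
So the right side of \eqref{eq:W2} is at most $\big(|v(1/2)|\sqrt{\alpha/D_1}+\sqrt{1+\alpha}\big)^2$, which tends to $1$ as $\alpha\to0$. This proves \eqref{eq:claim}.

\medskip
{\bf Proof of (iii)} Let $w=z-\E_*[z]$. By \eqref{eq:norm}, $\A w$ is orthogonal to $\A1$, which is a multiple of $\xi$. Since $\psi'(y+1)<1/y$,
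\[
\|\A w\|^2=1+\frac{\alpha\beta}{\nu+1}\,[\psi'(\alpha+1)+\psi'(\beta+1)]<\frac{2\nu+1}{\nu+1}.
\]
From $\E[z]=\psi(\alpha)-\psi(\beta)$ we get $\E_+[w]=1/\beta$ and $\E_-[w]=-1/\alpha$. Thus $\langle\A w,S_{a,b}\rangle=t$ by \eqref{eq:sens}. Together with \eqref{eq:xi}, this yields
\[
\|\Pi S_{a,b}\|^2\geqslant(\nu+1)d^2+\frac{\nu+1}{2\nu+1}\,t^2.
\]
Now apply \eqref{eq:e} and the upper bound in \eqref{eq:info}.
\end{proof}

\begin{remark}
The constant $1/2$ has a simple interpretation. For small $\nu$, the logit of $X$ is close to an asymmetric Laplace variable. Its sign carries the information $d^2$, and its magnitude, given the sign, carries $t^2+d^2$. The information about the mean is thus split into equal parts. A system without the equation $\widehat\mu=\overline X$ misses the first part. A pair that contains this equation estimates the mean from the first part alone.
\end{remark}

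We now apply these results to Example \ref{ex:r}. Let $\widehat\mu_r=\widehat\alpha_r/(\widehat\alpha_r+\widehat\beta_r)$ be the fitted mean, and let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:r}
Let $\mathcal R\subset(0,\infty)$ be a finite grid.
\begin{itemize}
\item[(i)] The span of $v_0$ and $\{v_r:r\in\mathcal R\}$ does not contain $1$. Hence even the optimal combination of all these equations obeys the bounds of Lemma \ref{lem:blind}.
\item[(ii)] For each $r>0$, $\eff_\mu(V_r,\bt)\to1/2$ as $\nu\to0$. For any data-dependent choice $\widehat r\in\mathcal R$,
\[
\lim_{\nu\to0}\ \limsup_{n\to\infty}\ \sup_{y\in\mathbb R}
\left|\mathbb P\left(\frac{\sqrt n\,(\widehat\mu_{\widehat r}-\mu)}{\|\Psi^*_\mu\|}\leqslant y\right)-\Phi\Big(\frac y{\sqrt2}\Big)\right|=0.
\]
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Proof of (i)} Suppose that $c_0v_0+\sum_rc_rv_r=1$. Only $v_0$ is unbounded as $x\to0$, so $c_0=0$. Multiplying by $1-x$ gives
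\[
\sum_{r\in\mathcal R}\frac{c_r}{r}\Big(1-\sum_{k\geqslant1}\frac{x^{kr}}{k(k+1)}\Big)=1-x.
\]
Let $r_1$ be the smallest $r$ with $c_r\ne0$. If $k$ is prime and $kr_1=k'r$ with $r>r_1$, then $r/r_1=k/k'$ in lowest terms. This can happen for only finitely many primes. Hence infinitely many powers $x^{kr_1}$ have a nonzero coefficient on the left. The exponents form a discrete set, so the coefficients are uniquely determined, and we have a contradiction.

\medskip
{\bf Proof of (ii)} Write $v_0=-\log x+\eta_0$ and $v_r=-\log(1-x)+\eta_r$. Here $\eta_0=-x\log x/(1-x)$. Near $0$, $\eta_r$ is analytic in $(x,x^r)$. Near $1$, it is an analytic function plus $(1-x)\log(1-x)$ times an analytic function. So $\eta_0$ and $\eta_r$ are bounded, and $\dot\eta_0,\dot\eta_r\in L^2({\rm d}z)$. By \eqref{eq:fbound}, $\|\dot\eta_0\|^2+\|\dot\eta_r\|^2=O(\nu\sigma^2)$. Moreover,
\[
\E_-[v_0]=\frac1\alpha+O(1),\quad \E_+[v_0]=O(1),\quad \E_-[v_r]=O(1),\quad \E_+[v_r]=\frac1\beta+O(1).
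\]
By \eqref{eq:sens}, $\Psi_r=\A w$ is an influence function for $\mu$ exactly when $\E_+[w]=\E_-[w]=-1/\nu$. For small $\nu$, these equations have a unique solution in $V_r$, namely $w=-c\mu v_0-c'\bar\mu v_r$ with $c,c'=1+O(\nu)$. Thus
\[
\dot w=c\mu(1-x)-c'\bar\mu x-c\mu\dot\eta_0-c'\bar\mu\dot\eta_r.
\]
Both $\|\mu(1-X)\|$ and $\|\bar\mu X\|$ are $O(\sigma)$, so $\|\dot w-(\mu-X)\|=O(\sqrt\nu\,\sigma)$. Also $\E_*[w^2]=O(1)$ and $\alpha\beta/(\nu+1)=\nu^2\sigma^2$. By \eqref{eq:norm}, $\|\Psi_r\|/\sigma\to1$, and hence $\eff_\mu(V_r,\bt)=\sigma^2\|P\xi\|^2/\|\Psi_r\|^2\to1/2$.

The variable $\zeta=2P\xi-\xi$ has norm one. Since $P\Psi_r=\sigma P\xi$, Lemma \ref{lem:blind} gives
\[
\langle\Psi_r/\sigma,\zeta\rangle=2\|P\xi\|^2-\langle\Psi_r/\sigma,\xi\rangle\longrightarrow1.
\]
Therefore $\|\Psi_r/\sigma-\zeta\|\to0$ for every $r$. For fixed $\bt$ with $\nu$ small,
\[
\frac{\sqrt n\,(\widehat\mu_{\widehat r}-\mu)}{\sigma}=\frac1{\sqrt n}\sum_{i=1}^n\zeta(X_i)+\Delta_n+o_p(1),\qquad
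\E[\Delta_n^2]\leqslant\sum_{r\in\mathcal R}\|\Psi_r/\sigma-\zeta\|^2.
\]
The claim follows from the central limit theorem, Chebyshev's inequality and $\|\Psi^*_\mu\|^2/\sigma^2\to1/2$.
\end{proof}

In this limit, a nominal $95\%$ interval for the mean, centered at the likelihood-selected estimator and based on the Fisher information, has coverage $2\Phi(1.96/\sqrt2)-1\approx0.83$.

\section{A new closed-form estimator of $\alpha$ and $\beta$}\label{sec:new}
\noindent
We now use the three functions $1$, $\log x$ and $\log(1-x)$. With bars over functions of $X$ denoting sample means, let
\[
C_1=\overline{X\log X}-\overline X\ \overline{\log X},\qquad
C_2=\overline{(1-X)\log(1-X)}-(1-\overline X)\,\overline{\log(1-X)},
\]
and $C=C_1+C_2$. The population values of $C_1$ and $C_2$ are $\bar\mu/\nu$ and $\mu/\nu$ \citep[see][]{ChenXiao2025}. The estimator of Tamae et al.\ is $(\overline X,1-\overline X)^\top/C$, which uses only their sum. We propose
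\begin{equation}\label{eq:new}
\begin{aligned}
\check\alpha&=\frac{1+C}{1+2C}\cdot\frac{\overline X}{C}+\frac{C}{1+2C}\cdot\frac{\overline X(1-\overline X)}{C_1},\\[4pt]
\check\beta&=\frac{1+C}{1+2C}\cdot\frac{1-\overline X}{C}+\frac{C}{1+2C}\cdot\frac{\overline X(1-\overline X)}{C_2}.
\end{aligned}
\end{equation}

The analysis uses the classical link between Stein operators and orthogonal polynomials \citep{Schoutens2001}. Let $q_0,q_1,\ldots$ be the orthonormal Jacobi polynomials of $\mathrm{Beta}(\bt)$. They form a basis of $L^2$ and satisfy
\[
\A q_l'=-\lambda_lq_l,\qquad\lambda_l=l(l+\nu-1).
\]

\begin{lemma}\label{lem:jacobi}
Let $h_j=x^j\log x$. For $l>j\geqslant1$,
\[
\langle\A h_j',q_l\rangle=-\lambda_l\,\langle L_1,q_l\rangle\prod_{i=1}^j\frac{i(i-1+\alpha)}{\lambda_i-\lambda_l}.
\]
\end{lemma}

\begin{proof}
Two applications of \eqref{eq:adj} give $\langle\A h_j',q_l\rangle=\langle h_j,\A q_l'\rangle=-\lambda_l\langle h_j,q_l\rangle$. By direct differentiation, $\A h_j'$ equals $j(j-1+\alpha)h_{j-1}-\lambda_jh_j$ plus a polynomial of degree at most $j$. Hence
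$(\lambda_j-\lambda_l)\langle h_j,q_l\rangle=j(j-1+\alpha)\langle h_{j-1},q_l\rangle$, and the result follows by iteration.
\end{proof}

\begin{theorem}\label{thm:new}
The estimates \eqref{eq:new} are finite and positive unless all observations coincide. They are strongly consistent and jointly asymptotically normal. For every $\bt$ and every $\tau$, the asymptotic efficiency of $\tau(\check\alpha,\check\beta)$ is at least
\[
1-\Big(\frac{\nu}{3\nu+2}\Big)^2>\frac89.
\]
\end{theorem}

\begin{proof}
Each $C_j$ is the sample covariance of a variable with its logarithm, so it is positive for a nonconstant sample. The estimator is a smooth function of five sample means, and it equals $\bt$ at their population values. This gives consistency and asymptotic normality. Differentiating that identity in $\bt$ shows that the linear term of $\tau(\check\alpha,\check\beta)$ satisfies \eqref{eq:if}.

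Let $\rho$ be the operator on centered variables that multiplies the coefficient of $q_l$ by
\[
\rho_1=1+\frac{\nu}{(\nu+1)^2},\qquad
\rho_l=\frac{\lambda_l}{\lambda_l-\lambda_1}=1+\frac{\nu}{(l-1)(l+\nu)},\quad l\geqslant2.
\]
We show that the influence functions of \eqref{eq:new} lie in $\rho\Sc$. The linear terms of $\overline X$, $C_1$ and $C_2$ are
\[
Y=X-\mu,\qquad\gamma_1=YL_1-\bar\mu/\nu,\qquad\gamma_2=-YL_2-\mu/\nu.
\]
Define
\[
R_1=-\nu\gamma_1+(\nu+\beta/\alpha)Y,\qquad R_2=-\nu\gamma_2-(\nu+\alpha/\beta)Y.
\]
Since $\A L_1=-Y-\nu\gamma_1$, we have $R_1=\A L_1+(\nu+1+\beta/\alpha)Y$. The function $L_1-h_1'$ is constant, so Lemma \ref{lem:jacobi} gives $\langle R_1,q_l\rangle=\rho_l\langle\alpha L_1,q_l\rangle$ for $l\geqslant2$. By \eqref{eq:adj},
\[
\langle\A L_1,Y\rangle=-\nu\sigma^2\,\E_*[L_1]=-\nu\sigma^2\Big(\frac1\alpha-\frac1\nu-\frac1{\nu+1}\Big).
\]
Hence $\langle R_1,Y\rangle=\sigma^2\{\nu+1+\nu/(\nu+1)\}=\rho_1\mu\bar\mu=\rho_1\langle\alpha L_1,Y\rangle$. Thus $R_1=\rho(\alpha L_1)$, and by symmetry $R_2=\rho(\beta L_2)$.

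The logarithms of $\overline X/C$ and of $\overline X(1-\overline X)/C_1$ have the linear terms
\[
\frac Y\mu-\nu(\gamma_1+\gamma_2)=R_1+R_2+\frac Y{\bar\mu}
\quad\text{and}\quad
\frac Y\mu-\frac Y{\bar\mu}-\frac{\nu\gamma_1}{\bar\mu}=\frac{R_1-(\nu+1)Y}{\bar\mu}.
\]
Both statistics estimate $\alpha$, and their weights in \eqref{eq:new} converge to $(\nu+1)/(\nu+2)$ and $1/(\nu+2)$. The terms in $Y$ therefore cancel. The influence functions of $\log\check\alpha$ and $\log\check\beta$ are
\begin{equation}\label{eq:ifnew}
\frac{(\nu+1)(R_1+R_2)+R_1/\bar\mu}{\nu+2}\quad\text{and}\quad\frac{(\nu+1)(R_1+R_2)+R_2/\mu}{\nu+2}.
\end{equation}

It follows that $\tau(\check\alpha,\check\beta)$ has influence function $\Psi=\rho S$ for some nonzero $S\in\Sc$. Put $\varepsilon=\nu/(3\nu+2)$. Since $1\leqslant\rho_l\leqslant(2\nu+1)/(\nu+1)$, we have $|1-(1-\varepsilon)\rho_l|\leqslant\varepsilon$ for all $l\geqslant1$. Hence $\|S-(1-\varepsilon)\Psi\|\leqslant\varepsilon\|S\|$, so the sine of the angle between $S$ and $\Psi$ is at most $\varepsilon$. Therefore $\|P\Psi\|^2\geqslant(1-\varepsilon^2)\|\Psi\|^2$, as claimed.
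\end{proof}

The bound is at least $0.96$ for $\nu\leqslant1$. It tends to one as $\nu\to0$, which is where every pair of transformations loses half of the information.

\section{A general number of transformations}\label{sec:m}

\begin{theorem}\label{thm:m}
For all $k\geqslant1$ and $m\geqslant2$,
\[
1-e_{3k}\leqslant\binom{2k+1}{k}^{-2}\leqslant9^{-k},\qquad 1-e_m\geqslant10^{-10(m+1)}.
\]
In particular $e_3\geqslant8/9$, $e_6\geqslant0.99$, $e_9>0.999$, and $-\log(1-e_m)$ has exact order $m$.
\end{theorem}

\begin{proof}
{\bf Proof of the upper bound} Let
\[
U_k=\spn\{x^j,\ -x^j\log x,\ -x^j\log(1-x):\ 0\leqslant j<k\}.
\]
These $3k$ functions are positive and $O(1+|z|)$, so each comes from a transformation. Fix $\bt$, put $\omega_i=2\lambda_{k+1}-\lambda_i$, and consider
\[
F(\lambda)=\prod_{i=1}^k\frac{\lambda_i}{\omega_i}\cdot\frac{\lambda-\omega_i}{\lambda-\lambda_i}.
\]
For $\lambda\geqslant\lambda_{k+1}$ we have $|\lambda-\omega_i|\leqslant\lambda-\lambda_i$. Also $\lambda_i/\lambda_{k+1}\leqslant i/(k+1)$. Hence
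\begin{equation}\label{eq:F}
|F(\lambda_l)|\leqslant\prod_{i=1}^k\frac{i}{2k+2-i}=\binom{2k+1}{k}^{-1},\quad l>k.
\end{equation}
The $k$ functions $\lambda/\prod_{i\leqslant j}(\lambda_i-\lambda)$, $1\leqslant j\leqslant k$, are linearly independent. So they span all ratios $Q(\lambda)/\prod_{i\leqslant k}(\lambda_i-\lambda)$ with $\deg Q\leqslant k$ and $Q(0)=0$. Since $F(0)=1$, the function $1-F$ is such a ratio.

By Lemma \ref{lem:jacobi}, some linear combination $v$ of $h_1',\ldots,h_k'\in U_k$ therefore satisfies
\begin{equation}\label{eq:res}
\langle S-\A v,q_l\rangle=F(\lambda_l)\langle S,q_l\rangle,\quad l>k,
\end{equation}
for $S=L_1$. The space $U_k$ and the numbers $\lambda_l$ are unchanged when $x$ is replaced by $1-x$ and $\alpha,\beta$ are interchanged. So \eqref{eq:res} can also be solved in $U_k$ for $S=L_2$, and by linearity for every $S\in\Sc$. Adding a combination of $q_1',\ldots,q_k'\in U_k$ to $v$, we make $\langle S-\A v,q_l\rangle=0$ for $l\leqslant k$ without affecting \eqref{eq:res}. By \eqref{eq:F} and Parseval's identity, $\|S-\Pi S\|\leqslant\binom{2k+1}{k}^{-1}\|S\|$. Now apply \eqref{eq:e}.

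\medskip
{\bf Proof of the lower bound} We use only the line $\beta=1$. For $\alpha\geqslant1$, define
\[
\phi_\alpha(x)=\frac1{1-x}\sum_{j\geqslant1}\frac{1-x^j}{j(j+\alpha)}.
\]
At $\bt=(\alpha,1)^\top$ we have $f=\alpha x^\alpha(1-x)$, and termwise differentiation of $f\phi_\alpha$ gives
\[
\A\phi_\alpha=\log(1-x)+\sum_{j\geqslant1}\frac{\alpha}{j(j+\alpha)}=L_2.
\]
Comparison of power series shows that $0<\phi_\alpha\leqslant-x^{-1}\log(1-x)$. With the last display, this gives $\phi_\alpha\in\HH$. Note also that $\|L_2\|^2\leqslant\psi'(1)<2$.

Let $N=m+1$ and $\alpha_i=N+i$ for $1\leqslant i\leqslant N$. Suppose that $\dim V\leqslant m$ and that $e(V,\bt)\geqslant1-\varepsilon$ at each of the points $(\alpha_i,1)$. Then there are $w_i\in V$ such that $\delta_i=\phi_{\alpha_i}-w_i$ satisfies $\|\A\delta_i\|^2\leqslant2\varepsilon$ at $(\alpha_i,1)$. By \eqref{eq:norm},
\[
\alpha_i^2\int_0^1\delta_i^2\,x^{\alpha_i}(1-x)\dd x\leqslant2\varepsilon.
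\]
Define $\Lambda_l(h)=\alpha_l\int_0^1h(x)\,x^{\alpha_l-1}(1-x)\dd x$ for $1\leqslant l\leqslant N$. We have $\alpha_l\leqslant2\alpha_i$ and $2\alpha_l-2-\alpha_i\geqslant0$, so the Cauchy--Schwarz inequality gives
\[
\Lambda_l(\delta_i)^2\leqslant8\varepsilon\int_0^1x^{2\alpha_l-2-\alpha_i}(1-x)\dd x\leqslant4\varepsilon.
\]
The $N$ functions $w_i$ are linearly dependent, so the matrix $(\Lambda_l(w_i))$ is singular. Hence the symmetric matrix
\[
G_{il}=\Lambda_l(\phi_{\alpha_i})=\sum_{j\geqslant1}\frac1{(j+\alpha_i)(j+\alpha_l)}
\]
has smallest eigenvalue at most $2N\sqrt\varepsilon$.

On the other hand, $G-HH^\top$ is positive semidefinite, where $H$ is the $N\times N$ matrix with entries $1/(N+i+j)$. By Lemma \ref{lem:cauchy}, the smallest eigenvalue of $G$ is at least $16N^{-2}(2/27)^{4N}$. Therefore
\[
\varepsilon\geqslant(2/N)^6(2/27)^{8N}\geqslant10^{-10N},
\]
because $(N/2)^6\leqslant4^N$ and $4(27/2)^8<10^{10}$. The last assertion of the theorem follows from the two bounds and the monotonicity of $e_m$.
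\end{proof}

\section{Numerical illustration}\label{sec:num}
\noindent
For $\alpha=\beta$, the efficiencies for the mean have short exact expressions. The asymptotic variance of the ML estimator of $\log(\alpha/\beta)$ is then $2/\{\alpha^2\psi'(\alpha)\}$. For the estimator of Tamae et al.\ it is $4/(2\alpha+1)$. For the estimator \eqref{eq:new}, it follows from \eqref{eq:ifnew} and \eqref{eq:norm} that it is
\[
\frac{1}{(\alpha+1)^2(2\alpha+1)}\left[\Big(2\alpha+1+\frac{2\alpha}{2\alpha+1}\Big)^2+1+2\alpha^2\psi'(\alpha+1)-4\alpha^2\psi'(2\alpha+2)\right].
\]
Table \ref{tab} evaluates these formulas; no simulation is involved. The loss is not confined to extreme parameters. The maximin pair has efficiency $9/\pi^2$ at the uniform distribution and $8/\pi^2$ at the arcsine distribution.

\begin{table}[!ht]
\centering
\caption{Asymptotic efficiency of the fitted mean when $\alpha=\beta$.}\label{tab}
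\begin{tabular}{lcccccc}
\toprule
$\alpha=\beta$ & $0^+$ & $0.1$ & $0.25$ & $0.5$ & $1$ & $2$\\
\midrule
Tamae et al. & 0.5000 & 0.5915 & 0.6978 & 0.8106 & 0.9119 & 0.9691\\
Estimator \eqref{eq:new} & 1.0000 & 0.9963 & 0.9938 & 0.9963 & 0.9994 & 0.9997\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:concl}
\noindent
No choice of two transformations guarantees more than half of the ML efficiency for the beta distribution, and the pair of Tamae et al.\ already guarantees that much. A better guarantee requires at least three equations, and by Lemma \ref{lem:blind} their span must contain the first-moment equation. The estimator \eqref{eq:new} meets both requirements. It raises the guarantee to $8/9$ using only the sample means that Tamae et al.\ use.

Two questions remain open. We have shown that $8/9\leqslant e_3<1$, but we have not found $e_3$. Theorem \ref{thm:m} gives the order of $-\log(1-e_m)$, but its two constants are far apart.

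\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:u}
The function $u(y)=y^2\psi'(y)-y$ is decreasing and convex on $(0,\infty)$, and $u(0^+)=1$.
\end{lemma}

\begin{proof}
We use the classical formula $\psi'(y)=\int_0^\infty e^{-ys}\kappa(s)\dd s$, where $\kappa(s)=s/(1-e^{-s})=(s/2)\{1+\coth(s/2)\}$. Two integrations by parts give
$u(y)=\frac12+\int_0^\infty e^{-ys}\kappa''(s)\dd s$. Here $\kappa''>0$, because $(s\coth s)''=2(s\coth s-1)/\sinh^2s>0$. Finally, $\int_0^\infty\kappa''=\kappa'(\infty)-\kappa'(0)=1/2$.
\end{proof}

\begin{lemma}\label{lem:affine}
Suppose that, for every $\bt$, the functions $c_0,c_1,c_2$ are square-integrable and $\E[c_0+\alpha c_1+\beta c_2]=0$. Then there is $v\in\HH$ such that $c_0+\alpha c_1+\beta c_2=\A v$ a.e., for every $\bt$.
\end{lemma}

\begin{proof}
Let $T=(\log x,\log(1-x))^\top$. The identity $\int(c_0+\alpha c_1+\beta c_2)\exp(\bt^\top T)\dd z=0$ extends analytically to complex $\alpha,\beta$ with positive real parts. By Fourier inversion on $\operatorname{Re}\alpha=\operatorname{Re}\beta=1$,
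\begin{equation}\label{eq:weak}
\int\{c_0\,\chi(T)+c_1\,\partial_1\chi(T)+c_2\,\partial_2\chi(T)\}\dd z=0,\quad\chi\in C_c^\infty(\mathbb R^2).
\end{equation}
Since $z=T_1-T_2$, every smooth compactly supported function $\varphi$ of $z$ has the form $\chi(T)$. Replacing $\chi(t_1,t_2)$ by $(e^{t_1}+e^{t_2}-1)\chi(t_1,t_2)$ in \eqref{eq:weak} gives $xc_1+(1-x)c_2=0$ a.e. Thus $c_1=(1-x)v$ and $c_2=-xv$, with $v=c_1-c_2$. As $\dot T=(1-x,-x)^\top$, equation \eqref{eq:weak} becomes $\int(c_0\varphi+v\dot\varphi)\dd z=0$ for all $\varphi$. Hence $v$ has a locally absolutely continuous version with $\dot v=c_0$, and this version lies in $\HH$.
\end{proof}

\begin{lemma}\label{lem:cauchy}
The $N\times N$ matrix $H$ with entries $1/(N+i+j)$ satisfies $\|H^{-1}\|\leqslant(N/4)(27/2)^{2N}$ in operator norm.
\end{lemma}

\begin{proof}
Cauchy's determinant formula and Cramer's rule give $|(H^{-1})_{ij}|=b_ib_j/(N+i+j)$, where
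\[
b_i=\frac{\prod_{k=1}^N(N+i+k)}{(i-1)!\,(N-i)!}=N\binom{2N+i}{N}\binom{N-1}{i-1}.
\]
The Frobenius norm of $H^{-1}$ is therefore at most
$N^{-1}\sum_ib_i^2\leqslant N\binom{3N}{N}^24^{N-1}$. The result follows from $\binom{3N}{N}\leqslant(27/4)^N$.
\end{proof}

\end{document}
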